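\documentclass[12pt]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}

\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}[1]{[\![#1]\!]}
\newcommand{\wn}[1]{\|#1\|_{\lambda}}

\title{On the Best Extrapolation in Primal-Dual Proximal Incremental Aggregated Gradient Algorithms: Memory versus Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The primal-dual proximal incremental aggregated gradient method (PD-PIAG) contains a free dual point $\bar y$, usually built from the last two dual iterates. We ask what the best linear choice of $\bar y$ is when the gradients are up to $T$ iterations old. First, we extrapolate against a moving average of the dual iterates. With one additional stored vector, the method then converges on every convex problem with a saddle point once $\sigma L(T+1)$ and $\sigma\tau\|K\|^2$ are below an absolute constant. In the resulting sublinear and linear complexity bounds, the delay multiplies the smoothness constant $L$ but not the norm of the coupling matrix $K$. Then we show that a long memory is necessary for this. Up to absolute constants, a convergent rule that looks back $m\ge2$ iterations exists if and only if these two quantities are $O(1)$ and their product is $O(m/(T+1))$.
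\end{abstract}

\section{Introduction}
The subject of this paper is the saddle point problem
\begin{align}
\min_{x\in\R^{d_1}}\max_{y\in\R^{d_2}}\ \cL(x,y):=f(x)+\ip{Kx}{y}-h^*(y),\qquad f=\sum_{i=1}^Nf_i,\label{prob}
\end{align}
with smooth convex $f_i$ and a convex, possibly nonsmooth $h^*$. It is the usual reformulation of $\min_x f(x)+h(Kx)$ when the proximal map of $h$ is cheap and that of $h\circ K$ is not.

For $K=I$ and large $N$, the proximal incremental aggregated gradient method (PIAG) replaces $\nabla f$ by a sum of stored component gradients. Suppose that these are at most $T$ iterations old, put
\[
D:=T+1,
\]
and let $L$ be the sum of the smoothness constants. Then PIAG converges with a stepsize of order $1/(LD)$ \cite{VGO,FJ}. For general $K$ and fresh gradients, the primal-dual methods of \cite{CP,Condat,Vu} allow stepsizes $\sigma,\tau$ with $\sigma L$ and $\sigma\tau\|K\|^2$ of order one.

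Zhou, Peng and Wang \cite{ZPW} merged the two schemes into
\begin{equation}\label{pdpiag}
\text{(PD-PIAG)}\quad\left\{\begin{aligned}
g_k&=\textstyle\sum_{i=1}^N\nabla f_i(x_{k-\tau_k^i}),\\
x_{k+1}&=x_k-\sigma g_k-\sigma K^\top\bar y_k,\\
y_{k+1}&=\prox_{\tau h^*}(y_k+\tau Kx_{k+1}).
\end{aligned}\right.
\end{equation}
They leave $\bar y_k$ open and analyze three choices, all built from $y_k$ and $y_{k-1}$. Without strong convexity they take $\bar y_k=2y_k-y_{k-1}$ and require $\sqrt{\sigma\tau}\|K\|+\sigma LD^2<1$.

We ask how much can be gained from the freedom in $\bar y_k$. Only the gradients in \eqref{pdpiag} are stale, while the products with $K$ are current. Is there a choice of $\bar y_k$ under which both parent methods keep their own stepsizes, so that $\sigma LD$ and $\sigma\tau\|K\|^2$ are of order one at the same time? If so, how far into the past must it look?

Several related delay models have been studied. Latafat and Patrinos \cite{LP} treat the V\~u--Condat method with communication delays under strong convexity, also with a condition quadratic in the delay. When the whole operator is delayed, it helps to enlarge an extrapolation step in proportion to the delay \cite{HIMM,FAA}, but the delay then necessarily multiplies the whole Lipschitz constant \cite{CS}. Zhang and Jaillet \cite{ZJ} extrapolate over windows of iterates to handle dual blocks that are updated periodically. In continuous time, Yamashita et al.\ \cite{YHYF} damp primal-dual dynamics with phase-lead compensators, and our rule is a discrete compensator of that kind. Sliding methods \cite{LO} separate the costs of $\nabla f$ and $K$, and even accelerate the former. They do so with inner loops and full gradients at points of their own choosing, which \eqref{pdpiag} does not provide. We know of no earlier result that answers either question above.

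\textbf{Contributions.} We answer both questions up to absolute constants. Let $R_x,R_y$ bound the initial distances to a saddle point, and put $\alpha=LR_x^2$ and $\beta=\|K\|R_xR_y$. We give a rule that converges under arbitrary bounded delays when $\sigma LD$ and $\sigma\tau\|K\|^2$ are small constants. After a start-up of $O(D)$ steps, its primal-dual gap at iteration $M$ is $O((D\alpha+\beta)/M)$, compared with $O((D^2\alpha+\beta)/M)$ in \cite{ZPW} (Theorem \ref{sub} and Lemma \ref{start}). If $f$ and $h^*$ are strongly convex with moduli $\delta$ and $\gamma$, it needs $O(DL/\delta+\|K\|/\sqrt{\delta\gamma})$ iterations per digit (Theorem \ref{lin}). We then determine the stepsizes that can be reached by any linear rule with memory $m\ge2$ (Theorem \ref{low}). The best order of the gap for such rules is
\begin{align}
\frac1M\left(D\alpha+\beta+\Big(\frac{D^2\alpha\beta^2}{m}\Big)^{1/3}\right).\label{law}
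\end{align}
In particular, no tuning of a two-point rule removes the interaction between the delay and $K$.

\section{Notations, Preliminaries and Algorithms}
We use $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\prox_G(u)$ for the minimizer of $G+\frac12\|\cdot-u\|^2$. The relation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$. Such constants depend on no parameter of the problem or of the algorithm.

\subsection{Saddle points and the primal-dual gap}
A pair $(\hat x,\hat y)$ is a saddle point of \eqref{prob} exactly when
\begin{align}
\nabla f(\hat x)+K^\top\hat y=0,\qquad K\hat x\in\partial h^*(\hat y).\label{kkt}
\end{align}
For bounded sets $B_1,B_2$, the partial gap \cite{CP} is
\[
\mathcal G_{B_1\times B_2}(x,y):=\sup_{y'\in B_2}\cL(x,y')-\inf_{x'\in B_1}\cL(x',y).
\]
Given a saddle point and the stepsizes, we measure distance by
\[
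V(x,y):=\frac{\|x-\hat x\|^2}{\sigma}+\frac{\|y-\hat y\|^2}{\tau}.
\]

\subsection{Assumptions}
\begin{enumerate}
\item[A1] Each $f_i$ is convex with an $L_i$-Lipschitz gradient, and $L:=\sum_iL_i>0$.
\item[A2] $h^*$ is proper, closed and convex, and \eqref{prob} has a saddle point $(\hat x,\hat y)$.
\item[A3] The delays $\tau_k^i$ are arbitrary elements of $\{0,\dots,T\}$.
\end{enumerate}
The next two assumptions are used only for the linear rate.
\begin{enumerate}
\item[B1] $f$ is $\delta$-strongly convex, with $\delta>0$.
\item[B2] $h^*$ is $\gamma$-strongly convex, with $\gamma>0$.
\end{enumerate}

\subsection{Algorithms}
We set $x_k=x_0$ and $y_k=y_0$ for $k\le0$. A \emph{rule} is a formula
\[
\bar y_k=\sum_{j\ge0}c_jy_{k-j},\qquad c_j\in\R,\quad\sum_j|c_j|<\infty,\quad\sum_jc_j=1.
\]
It has \emph{memory} $m$ if $c_j=0$ for $j>m$. The rules in \cite{ZPW} have memory $1$.

Our rules depend on a gain $\theta\ge1$, an integer window $q\ge1$, and a probability vector $(\pi_l)_{l\ge1}$ with
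\begin{align}
\pi_1\le2/q,\qquad\pi_{l+1}\le(1-1/q)\pi_l.\label{weights}
\end{align}
They are defined by
\begin{align}
w_k=y_k+\theta\Big(y_k-\sum_{l\ge1}\pi_ly_{k-l}\Big),\qquad\bar y_k=2w_k-w_{k-1}.\label{rule}
\end{align}
The triangular weights $\pi_l=2(q+1-l)_+/(q(q+1))$ satisfy \eqref{weights} and give memory $q+1$. The geometric weights $\pi_l=q^{-1}(1-1/q)^{l-1}$ also satisfy \eqref{weights}, and can be applied recursively. We require
\begin{align}
\theta q\le D,\qquad\sigma LD^2\le\kappa\,\theta q,\qquad\theta\sigma\tau\|K\|^2\le\kappa,\label{cond}
\end{align}
where $\kappa\in(0,1/4]$ is the absolute constant of Lemma \ref{main}. Note that \eqref{cond} implies $\sigma LD\le\kappa$. The main case is $\theta=1$ and $q=D$ with geometric weights, which is Algorithm \ref{alg}.

\begin{algorithm}
\caption{PD-PIAG with moving-average extrapolation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $(x_0,y_0)$ and stepsizes with $\sigma LD\le\kappa$, $\sigma\tau\|K\|^2\le\kappa$
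\STATE $\tilde y_0:=w_0:=w_{-1}:=y_0$
\FOR{$k=0,1,\dots$}
\STATE $x_{k+1}:=x_k-\sigma\sum_i\nabla f_i(x_{k-\tau_k^i})-\sigma K^\top(2w_k-w_{k-1})$
\STATE $y_{k+1}:=\prox_{\tau h^*}(y_k+\tau Kx_{k+1})$
\STATE $\tilde y_{k+1}:=\tilde y_k+(y_k-\tilde y_k)/D$
\STATE $w_{k+1}:=2y_{k+1}-\tilde y_{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The intuition is as follows. The bilinear term makes the iterates rotate. If the period is comparable to $D$, a stale gradient can arrive out of phase and feed the rotation at a rate of order $\sigma L$. The rule $2y_k-y_{k-1}$ damps such a rotation only at a rate of order $D^{-2}$. Comparing $y_k$ with its average over $D$ steps raises the damping to order $D^{-1}$.

We assume that there is some $p_0\in\partial h^*(y_0)$, as is true for every output of the proximal map. Our bounds are stated in terms of
\[
R^2:=V(x_0,y_0)+D^2\left(\sigma\|\nabla f(x_0)+K^\top y_0\|^2+\tau\|p_0-Kx_0\|^2\right).
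\]
Lemma \ref{start} removes the second term by a short start-up.

\section{Convergence Analysis}
In Sections \ref{s1}--\ref{s3} we assume A1--A3 and \eqref{weights}--\eqref{cond}.

\subsection{Energy estimates}\label{s1}
Sequences are indexed by $k\in\mathbb Z$ and are constant for $k\le0$. On such sequences we use the commuting operators
\[
\Delta u_k=u_k-u_{k-1},\qquad\Pi u_k=\sum_{l\ge1}\pi_lu_{k-l},\qquad C=I+\theta(I-\Pi),
\]
so that $w=Cy$. Oscillation is measured by
\[
Q_k(u)=\sum_{l\ge1}\pi_l\|u_k-u_{k-l}\|^2,\qquad J_k(u)=\sum_{l\ge1}(\pi_l-\pi_{l+1})\|u_k-u_{k-l}\|^2.
\]
Fix a horizon $n\ge1$ and $\lambda=1+\varepsilon$ with $0\le\varepsilon\le1/(4D)$. Only the linear rate needs $\varepsilon>0$. Put
\begin{gather*}
\ws{\varphi}=\sum_{k=1}^n\lambda^k\varphi_k,\qquad\wn{u}^2=\sum_{k=1}^n\lambda^k\|u_k\|^2,\\
\cE(u)=\lambda^n\|u_n\|^2+\theta\left(\wn{\Delta u}^2+\ws{J(u)}+\lambda^nQ_n(u)\right).
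\end{gather*}
The tails $\bar\pi_l=\sum_{j\ge l}\pi_j$ satisfy $\bar\pi_{l+1}\le(1-1/q)\bar\pi_l$, and $\lambda(1-1/q)\le1-1/(2q)$. Hence
\begin{align}
\sum_{l\ge1}\lambda^l\bar\pi_l\le2\lambda q\le3q,\qquad\Lambda:=\sum_{l\ge1}\lambda^l\pi_l=1+\varepsilon\sum_{l\ge1}\lambda^{l-1}\bar\pi_l\le1+\frac1{2\theta}.\label{tails}
\end{align}
For a nonnegative sequence $\varphi$ this gives $\ws{\Pi\varphi}\le\Lambda\ws\varphi+3q\varphi_0$. From this and summation by parts,
\begin{align}
\theta\ws{\varphi-\Pi\varphi}\ge-\tfrac12\ws\varphi-3D\varphi_0,\qquad\ws{\Delta\varphi}\ge\lambda^n\varphi_n-2\varphi_0-\varepsilon\ws\varphi.\label{scal}
\end{align}
Taking $\varphi_k=\|u_k\|^2$, we also obtain
\begin{gather}
\wn{\Pi u}^2+\ws{Q(u)}\lesssim\wn u^2+q\|u_0\|^2,\label{bdd}\\
2\ws{\ip{\Delta u}{u}}\ge\lambda^n\|u_n\|^2+\wn{\Delta u}^2-2\|u_0\|^2-\varepsilon\wn u^2.\label{tele}
\end{gather}

The first lemma collects the properties of the filter $C$. Part (v) is an instance of the positivity argument of Zames--Falb and Willems--Brockett \cite{ZF,WB}.

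\begin{lemm}\label{filter}
For every sequence $u$:
\begin{enumerate}
\item[\rm(i)] $\|(I-\Pi)u_k\|^2\le Q_k(u)\le qJ_k(u)$ and $\wn{\Delta\Pi u}^2\lesssim\ws{J(u)}/q$.
\item[\rm(ii)] $2\ws{\ip{\Delta u}{Cu}}\ge\frac14\cE(u)-2\|u_0\|^2-\varepsilon\wn u^2$.
\item[\rm(iii)] $\lambda^n\|Cu_n\|^2+\wn{\Delta Cu}^2\lesssim\theta\cE(u)$ and $\varepsilon\wn{Cu}^2\lesssim\varepsilon\wn u^2+\cE(u)$.
\item[\rm(iv)] $\theta^2\ws{Q(u)}\lesssim\wn{Cu}^2+D\|u_0\|^2$.
\item[\rm(v)] If $\ip{p_i}{u_i}\ge0$ and $\ip{p_i-p_j}{u_i-u_j}\ge0$ for all $i,j$, then $\ws{\ip{Cp}{Cu}}\ge-3D\ip{p_0}{u_0}$.
\end{enumerate}
\end{lemm}
\noindent\textbf{Proof.}
(i) The first claim follows from Jensen's inequality and \eqref{weights}. For the second, $\Delta\Pi u_{k+1}=\sum_l(\pi_l-\pi_{l+1})(u_k-u_{k-l})$, so $\|\Delta\Pi u_{k+1}\|^2\le\pi_1J_k(u)$.

(ii) Average the identity
$2\ip{\Delta u_k}{u_k-u_{k-l}}=\|\Delta u_k\|^2+\|u_k-u_{k-l}\|^2-\|u_{k-1}-u_{k-l}\|^2$
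with the weights $\pi_l$. This gives
\begin{align}
2\ip{\Delta u_k}{(I-\Pi)u_k}=\|\Delta u_k\|^2+J_k(u)+\Delta(Q-J)_k(u).\label{ident}
\end{align}
Since $0\le Q-J\le qJ$ and $\varepsilon q\le1/4$, \eqref{scal} yields
\begin{align}
2\ws{\ip{\Delta u}{(I-\Pi)u}}&\ge\wn{\Delta u}^2+\tfrac34\ws{J(u)}+\lambda^n(Q_n-J_n)(u)\nonumber\\
&\ge\tfrac14\left(\wn{\Delta u}^2+\ws{J(u)}+\lambda^nQ_n(u)\right).\label{pass}
\end{align}
Multiply by $\theta$ and add \eqref{tele}.

(iii) By (i), $\|Cu_k\|^2\le2\|u_k\|^2+2\theta^2Q_k(u)$ and $\theta^2\ws{Q(u)}\le D\cE(u)$. By \eqref{bdd} and $\Delta u_0=0$, we have $\wn{C\Delta u}\lesssim\theta\wn{\Delta u}$. Both claims follow.

(iv) We have $\ip{u_k}{Cu_k}\ge\varphi_k+\frac\theta2(\varphi_k-\Pi\varphi_k)$ with $\varphi_k=\|u_k\|^2$. So \eqref{scal} and the Cauchy--Schwarz inequality give $\wn u^2\lesssim\wn{Cu}^2+D\|u_0\|^2$. Put $d=(I-\Pi)u=(Cu-u)/\theta$, so that $d_0=0$. It remains to prove $\ws{Q(u)}\lesssim\wn d^2$.

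Since $\sum_l(\pi_l-\pi_{l+1})\lambda^l\le\lambda\pi_1+\varepsilon\Lambda\lesssim1/q$, we have $\ws{J(d)}\lesssim\wn d^2/q$. The sequence $\tilde u=\Pi u$ satisfies $(I-\Pi)\tilde u=\Pi d$ and $\Delta\tilde u=\Delta\Pi\tilde u+\Delta\Pi d$. By \eqref{pass}, (i) and \eqref{bdd},
\[
\ws{J(\tilde u)}\lesssim\wn{\Delta\tilde u}\wn{\Pi d}\lesssim\left(\sqrt{\ws{J(\tilde u)}/q}+\wn d/q\right)\wn d.
\]
Hence $\ws{Q(\tilde u)}\le q\ws{J(\tilde u)}\lesssim\wn d^2$. Now use $u=\tilde u+d$ and \eqref{bdd}.

(v) For $k\ge1$ write $Cu_k=\sum_{j=0}^k\Gamma_{kj}u_j$. Here $\Gamma_{kk}=1+\theta$, $\Gamma_{k0}=-\theta\bar\pi_k$, and $\Gamma_{kj}=-\theta\pi_{k-j}$ for $0<j<k$. Set $\Gamma_{kj}=0$ for $j>k$, and let $H_{ij}=\sum_{k=1}^n\lambda^k\Gamma_{ki}\Gamma_{kj}$ for $0\le i,j\le n$. The numbers $\lambda^k|\Gamma_{kj}|$ are nonincreasing in $k>j$. So for $j<i$,
\[
H_{ij}\le\lambda^i|\Gamma_{ij}|\Big(-(1+\theta)+\theta\sum_{k>i}\pi_{k-i}\Big)\le0.
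\]
The rows of $\Gamma$ sum to one, so $H_j:=\sum_iH_{ij}=\sum_{k=1}^n\lambda^k\Gamma_{kj}$. By \eqref{tails}, $H_0\ge-3D$ and $H_j\ge\lambda^j(1+\theta-\theta\Lambda)\ge0$ for $j\ge1$. The claim follows from
\[
\ws{\ip{Cp}{Cu}}=\sum_jH_j\ip{p_j}{u_j}-\sum_{j<i}H_{ij}\ip{p_i-p_j}{u_i-u_j}.
\]
\qed

We now normalize the problem. Use the variables $(x-\hat x)/\sqrt\sigma$ and $(y-\hat y)/\sqrt\tau$. Subtract from each $f_i$ its linearization at $\hat x$, and from $h^*$ its linearization at $\hat y$ with slope $K\hat x$. By \eqref{kkt}, this changes $\cL$ by a constant and turns the iteration into \eqref{pdpiag} with unit stepsizes. We keep the same letters for the new objects. The saddle point is now the origin, and $f_i$ and $h^*$ are nonnegative and vanish there. The constants $L$ and $\|K\|^2$ become
\[
a:=\sigma L,\qquad s:=\sigma\tau\|K\|^2,
\]
where the right-hand sides refer to the original data.

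Put $r=\nabla f(x_0)+K^\top y_0$ and $r'=p_0-Kx_0$. Then $R^2=\|x_0\|^2+\|y_0\|^2+D^2(\|r\|^2+\|r'\|^2)$, and convexity gives
\begin{align}
f(x_0)+h^*(y_0)\le f(x_0)+\ip{p_0}{y_0}\le\ip r{x_0}+\ip{r'}{y_0}\le R^2/D.\label{init}
\end{align}
Let $G_k=g_{k-1}$ for $k\ge1$. For $k\le0$ let $G_k=-K^\top y_0$ and $p_k=p_0$. Note that $\|G_0\|\le\|r\|+a\|x_0\|\lesssim R/D$. For all $k\in\mathbb Z$, the iteration reads
\begin{align}
\Delta x_k+G_k+K^\top w_k&=K^\top\Delta^2w_k,\label{P}\\
\Delta y_k+p_k-Kx_k&=r'\,\mathbf 1_{k\le0},\qquad p_k\in\partial h^*(y_k).\label{Du}
\end{align}
With $v_k:=K^\top(2y_{k-1}-y_{k-2})$, equation \eqref{P} can also be written as
\begin{align}
Cv=-\Delta x-G.\label{Pv}
\end{align}
The delays enter through $\Omega_k:=\max_{1\le j\le D}\|x_k-x_{k-j}\|^2$. By A1 and A3, for $k\ge1$ and every point $x'$,
\begin{align}
\ip{G_k}{x_k-x'}\ge f(x_k)-f(x')-\tfrac a2\Omega_k,\qquad\|G_k-\nabla f(x_k)\|^2\le a^2\Omega_k.\label{grad}
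\end{align}
In particular,
\[
b_k:=\ip{G_k}{x_k}+\tfrac a2\Omega_k+\ip{p_k}{y_k}\ge f(x_k)+h^*(y_k)\ge0.
\]

\begin{lemm}\label{main}
There is an absolute constant $\kappa\in(0,1/4]$ such that \eqref{cond} implies
\[
\cE(x)+\cE(y)+\ws b+a\ws\Omega\lesssim Z:=R^2+\varepsilon\left(\wn x^2+\wn y^2\right).
\]
\end{lemm}
\noindent\textbf{Proof.}
Put $W=a\ws\Omega$. No implied constant below depends on $\kappa$, so $\kappa$ can be chosen small enough for the absorptions in Steps 1, 2 and 4. Since $\Delta w_0=0$, summation by parts gives, for every sequence $U$,
\begin{align}
\ws{\ip{KU}{\Delta^2w}}&=\lambda^n\ip{KU_n}{\Delta w_n}-\sum_{k=1}^{n-1}\lambda^k\ip{K(\lambda\Delta U_{k+1}+\varepsilon U_k)}{\Delta w_k}\nonumber\\
&\lesssim\sqrt s\,\wn{\Delta w}\left(\lambda^n\|U_n\|^2+\wn{\Delta U}^2+\varepsilon\wn U^2\right)^{1/2}.\label{cross}
\end{align}

\emph{Step 1: the dual oscillation.} Multiplying \eqref{P} by $x_k$ and \eqref{Du} by $w_k$, we get for $k\ge1$
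\begin{align}
\ip{\Delta x_k}{x_k}+\ip{G_k}{x_k}+\ip{\Delta y_k}{Cy_k}+\ip{p_k}{Cy_k}=\ip{Kx_k}{\Delta^2w_k}.\label{one}
\end{align}
By the subgradient inequality,
\begin{align}
\ip{p_k}{Cy_k}\ge\ip{p_k}{y_k}+\theta\Big(h^*(y_k)-\sum_l\pi_lh^*(y_{k-l})\Big).\label{zf}
\end{align}
So \eqref{scal} and \eqref{init} give $\ws{\ip p{Cy}}\ge\frac12\ws{\ip py}-3R^2$. Let $A=\lambda^n\|x_n\|^2+\wn{\Delta x}^2$. Sum \eqref{one} with the weights $\lambda^k$, and use \eqref{tele}, \eqref{cross} and Lemma \ref{filter}(ii),(iii). We obtain
\[
A+\cE(y)+\ws b\lesssim Z+W+\sqrt{\theta s\,\cE(y)\,(A+Z)}.
\]
Since $\theta s\le\kappa$, the last term can be absorbed, and
\begin{align}
\cE(y)+\ws b\lesssim Z+W.\label{step1}
\end{align}

\emph{Step 2: the primal oscillation.} Applying $C$ to \eqref{Du} gives $\Delta w_k+Cp_k-KCx_k=-\theta\bar\pi_kr'$ for $k\ge1$. Multiply this by $w_k$ and \eqref{P} by $Cx_k$:
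\begin{multline}
\ip{\Delta x_k}{Cx_k}+\ip{G_k}{Cx_k}+\ip{\Delta w_k}{w_k}+\ip{Cp_k}{Cy_k}\\
=\ip{KCx_k}{\Delta^2w_k}-\theta\bar\pi_k\ip{r'}{w_k}.\label{two}
\end{multline}
By \eqref{grad} and the convexity of $f$,
\[
\ip{G_k}{Cx_k}\ge f(x_k)-\tfrac a2\Omega_k+\theta\Big(f(x_k)-\sum_l\pi_lf(x_{k-l})\Big)-\theta a\sqrt{\Omega_kQ_k(x)}.
\]
We have $a\theta^2\ws{Q(x)}\le aD\cE(x)\le\cE(x)$. So \eqref{scal} and \eqref{init} give
\[
\ws{\ip G{Cx}}\ge-3R^2-W/2-\sqrt{W\cE(x)}.
\]
The other terms on the left of \eqref{two} are bounded below by Lemma \ref{filter}(ii), \eqref{tele} and Lemma \ref{filter}(v). Here $\varepsilon\wn w^2\lesssim Z+W$, by Lemma \ref{filter}(iii) and \eqref{step1}. On the right we use \eqref{cross}, Lemma \ref{filter}(iii) and \eqref{tails}. Altogether,
\begin{align*}
\cE(x)+\lambda^n\|w_n\|^2+\wn{\Delta w}^2\lesssim{}&Z+W+\sqrt{W\cE(x)}+\sqrt\kappa\,\wn{\Delta w}\sqrt{\cE(x)+Z}\\
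&+R\max_{1\le k\le n}\|w_k\|.
\end{align*}
After absorption, $\cE(x)+\|w_n\|^2\lesssim Z+W+R\max_{1\le k\le n}\|w_k\|$. This holds for every horizon, and the right side is nondecreasing in the horizon. Therefore $\max_{1\le k\le n}\|w_k\|^2\lesssim Z+W$. With Lemma \ref{filter}(i), we conclude that
\begin{align}
\cE(x)\lesssim Z+W,\qquad\wn{\Delta\Pi x}^2\lesssim\frac{Z+W}{\theta q}.\label{step2}
\end{align}

\emph{Step 3: short excursions.} The bounds so far control the oscillation only on average. This is not enough, because a gradient taken during a short excursion may be used $D$ times. We therefore compare the trajectory with its own time shifts.

By \eqref{Pv}, $\Delta x+(1+\theta)v=F$, where $F:=\theta\Pi v-G$. Fix $l\ge1$, and put $\xi_k=x_k-x_{k-l}$ and $\eta_k=y_k-y_{k-l}$. For $k\ge1$,
\begin{align*}
\Delta\xi_k+(1+\theta)K^\top(\eta_k-\Delta^2\eta_k)&=F_k-F_{k-l},\\
\Delta\eta_k+(p_k-p_{k-l})-K\xi_k&=-r'\,\mathbf 1_{k\le l}.
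\end{align*}
Define
\[
e_k^l=\|\xi_k\|^2+(1+\theta)\left(\|\eta_k\|^2+\|\Delta\eta_k\|^2-2\ip{K\xi_k}{\Delta\eta_k}\right).
\]
Multiply the two equations by $2\xi_k$ and $2(1+\theta)\eta_k$, add them, and use the monotonicity of $\partial h^*$:
\begin{multline*}
\Delta e_k^l+\left\{\|\Delta\xi_k\|^2+(1+\theta)\left(\|\Delta\eta_{k-1}\|^2+2\ip{K\Delta\xi_k}{\Delta\eta_{k-1}}\right)\right\}\\
\le2\ip{F_k-F_{k-l}}{\xi_k}-2(1+\theta)\mathbf 1_{k\le l}\ip{r'}{\eta_k}.
\end{multline*}
The expression in braces is nonnegative because $(1+\theta)s\le1/2$. For the same reason, the sequence $E_k:=\sum_l\pi_le_k^l$, which vanishes for $k\le0$, satisfies
\begin{align}
\tfrac12Q_k(x)+\theta Q_k(y)\le E_k\lesssim Q_k(x)+\theta Q_k(y)+\theta Q_{k-1}(y).\label{Ek}
\end{align}
Averaging over $l$ and using the Cauchy--Schwarz inequality, we get
\begin{align}
(\Delta E_k)_+\lesssim\sqrt{E_k}\left(Q_k(F)+\theta\bar\pi_k\|r'\|^2\right)^{1/2}.\label{dE}
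\end{align}

We bound the two factors separately. By \eqref{Ek}, Lemma \ref{filter}(i), \eqref{step1} and \eqref{step2}, we have $\ws E\lesssim q(Z+W)$. Next, $\|\nabla f(x_k)\|^2\le2af(x_k)$ and \eqref{grad} give $\wn G^2\le4a\ws b+2aW\lesssim(Z+W)/D$. By \eqref{Pv}, $C\Pi v=-\Delta\Pi x-\Pi G$, and $\|\Pi v_0\|=\|G_0\|\lesssim R/D$. So Lemma \ref{filter}(iv), \eqref{bdd} and \eqref{step2} yield
\[
\ws{Q(F)}\lesssim\theta^2\ws{Q(\Pi v)}+\ws{Q(G)}\lesssim\wn{\Delta\Pi x}^2+\wn G^2+D\|G_0\|^2\lesssim\frac{Z+W}{q}.
\]
Also $\theta\|r'\|^2\sum_{k\ge1}\lambda^k\bar\pi_k\le3R^2/D\le3Z/q$. Summing \eqref{dE}, we see that the factors $q$ cancel:
\begin{align}
\ws{(\Delta E)_+}\lesssim Z+W.\label{step3}
\end{align}

\emph{Step 4: the delay error.} For $1\le j\le D$,
\[
x_k-x_{k-j}=(I-\Pi)x_k-(I-\Pi)x_{k-j}+\sum_{i=0}^{j-1}\Delta\Pi x_{k-i}.
\]
For $0\le j\le D$, Lemma \ref{filter}(i) and \eqref{Ek} give
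\[
\tfrac12\|(I-\Pi)x_{k-j}\|^2\le E_{k-j}\le E_{k-D}+\sum_{i=0}^{D-1}(\Delta E_{k-i})_+.
\]
Hence
\[
\Omega_k\lesssim E_{k-D}+\sum_{i=0}^{D-1}\left((\Delta E_{k-i})_++D\|\Delta\Pi x_{k-i}\|^2\right).
\]
All terms on the right vanish at nonpositive indices, and $\lambda^D\le2$. By \eqref{step2}, \eqref{step3} and \eqref{cond},
\[
W\lesssim a\Big(q+D+\frac{D^2}{\theta q}\Big)(Z+W)\le3\kappa(Z+W).
\]
For small $\kappa$ this gives $W\lesssim Z$. The lemma now follows from \eqref{step1} and \eqref{step2}.
\qed

\subsection{Sublinear convergence}\label{s2}
We first take $\varepsilon=0$ in Lemma \ref{main}.

\begin{theo}\label{sub}
Assume A1--A3, and run PD-PIAG with the rule \eqref{rule} under \eqref{weights} and \eqref{cond}. Then:
\begin{enumerate}
\item[\rm(i)] $V(x_k,y_k)\lesssim R^2$ for all $k$.
\item[\rm(ii)] The averages $x_M^{\rm av}=\frac1M\sum_{k=1}^Mx_k$ and $y_M^{\rm av}=\frac1M\sum_{k=1}^My_k$ satisfy
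\[
\mathcal G_{B_1\times B_2}(x_M^{\rm av},y_M^{\rm av})\lesssim\frac1M\Big(R^2+\sup_{B_1\times B_2}V\Big).
\]
\item[\rm(iii)] The sequence $(x_k,y_k)$ converges to a saddle point.
\end{enumerate}
\end{theo}
\noindent\textbf{Proof.}
We work in the normalized variables. With $\varepsilon=0$ we have $Z=R^2$, so (i) is contained in Lemma \ref{main}.

For any $(x',y')$ and $k\ge1$, \eqref{grad} and \eqref{Du} give
\begin{align}
\cL(x_k,y')-\cL(x',y_k)\le b_k+\ip{\Delta y_k}{y'}-\ip{G_k+K^\top y_k}{x'}.\label{gap}
\end{align}
We claim that $\|\sum_{k=1}^M(G_k+K^\top y_k)\|\lesssim R$. The inverse $C^{-1}=\sum_{i\ge0}\theta^i(1+\theta)^{-i-1}\Pi^i$ is the convolution with a probability vector $(\rho_j)_{j\ge0}$, whose mean is $\theta\sum_l\bar\pi_l\le D$. Since $K^\top y_k=v_k+K^\top\Delta^2y_k$, \eqref{Pv} gives
\[
\sum_{k=1}^M(G_k+K^\top y_k)=K^\top\Delta y_M+\sum_{j\ge0}\rho_j\Big(\sum_{k=1}^M(G_k-G_{k-j})-(x_{M-j}-x_0)\Big).
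\]
The inner sum has norm at most $2j\sup_k\|G_k\|$. By (i) and $\nabla f_i(0)=0$, we have $\sup_k\|G_k\|\lesssim R/D$. This proves the claim. So the sum of the right side of \eqref{gap} over $1\le k\le M$ is $\lesssim R^2+R\|x'\|+R\|y'\|$, and (ii) follows by convexity.

By Lemmas \ref{main} and \ref{filter}, the sequences $\|\Delta x_k\|^2$, $\|\Delta y_k\|^2$, $\|\Delta w_k\|^2$, $Q_k(y)$, $\Omega_k$ and $h^*(y_k)$ are summable over $k\ge1$. Thus $w_k-y_k\to0$ and $G_k-\nabla f(x_k)\to0$. Passing to the limit in \eqref{P} and \eqref{Du} shows that every cluster point is a saddle point. Now let
\[
\Theta_k=\|x_k\|^2+\|y_k\|^2+\theta(Q_k-J_k)(y)-2\ip{Kx_k}{\Delta w_k}.
\]
From \eqref{one}, \eqref{ident}, \eqref{grad} and \eqref{zf},
\[
\Delta\Theta_k\le a\Omega_k+2\theta\sum_l\pi_lh^*(y_{k-l})+2\|K\Delta x_k\|\|\Delta w_{k-1}\|.
\]
The right side is summable and $\Theta_k$ is bounded, so $\Theta_k$ converges. Its last two terms tend to zero, so $V(x_k,y_k)$ converges. This holds for every choice of the saddle point $(\hat x,\hat y)$. Choosing a cluster point proves (iii).
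\qed

To remove the residual term from $R$, we run a few Halpern steps with a frozen gradient. Given any $u_0=(x^\circ,y^\circ)$, define $S(x,y)=(x^+,y^+)$ by
\[
x^+=x-\sigma\nabla f(x^\circ)-\sigma K^\top y,\qquad y^+=\prox_{\tau h^*}\big(y+\tau K(2x^+-x)\big).
\]
Let $u_j=\frac2{j+2}u_0+\frac j{j+2}Su_{j-1}$, and start PD-PIAG from $(x_0,y_0)=Su_D$. This costs one gradient of $f$ and $D+1$ evaluations of $S$. The recursion in the next proof is that of Sabach and Shtern \cite{SS}.

\begin{lemm}\label{start}
For this initial point there is $p_0\in\partial h^*(y_0)$ such that $R^2\lesssim V(x^\circ,y^\circ)$.
\end{lemm}
\noindent\textbf{Proof.}
In the normalized variables let $P=\left(\begin{smallmatrix}I&-K^\top\\-K&I\end{smallmatrix}\right)$, whose eigenvalues lie in $[\frac12,\frac32]$. Then
\begin{align}
P(u-Su)\in\big(\nabla f(x^\circ)+K^\top y^+,\ \partial h^*(y^+)-Kx^+\big).\label{res}
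\end{align}
The right side is a monotone operator evaluated at $Su$, so $S$ is nonexpansive in the norm $\|\cdot\|_P$. Taking $u=0$ and multiplying by $S0$ gives $\|S0\|_P\lesssim\|\nabla f(x^\circ)\|\le\|u_0\|/D$. By induction, $\|u_j\|_P\le\|u_0\|_P+j\|S0\|_P$. So the points $u_j$ and $Su_j$ with $j\le D+1$ have $P$-norm at most some $B\lesssim\|u_0\|$.

Put $d_j=\|u_j-u_{j-1}\|_P$. Then $6d_1\le4B$, and subtracting consecutive updates gives
\[
(j+1)(j+2)d_j\le j(j+1)d_{j-1}+4B,\qquad2\le j\le D+1.
\]
Hence $d_{D+1}\le4B/D$. Since also $\|u_{D+1}-Su_D\|_P\le4B/D$, we get $\|u_D-Su_D\|_P\le8B/D$. With the subgradient $p_0$ supplied by \eqref{res},
\[
(r,r')=P(u_D-Su_D)+(\nabla f(x_0)-\nabla f(x^\circ),0),
\]
and this has norm $\lesssim\|u_0\|/D$.
\qed

Suppose that $\|x^\circ-\hat x\|\le R_x$ and $\|y^\circ-\hat y\|\le R_y$, and let $B_1,B_2$ be the balls of these radii around $\hat x,\hat y$. The choice $R_x^2/\sigma=R_y^2/\tau=(D\alpha+\beta)/\kappa$ is allowed in Algorithm \ref{alg} and gives
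\[
\mathcal G_{B_1\times B_2}(x_M^{\rm av},y_M^{\rm av})\lesssim\frac{(T+1)LR_x^2+\|K\|R_xR_y}{M}.
\]

\subsection{Linear convergence}\label{s3}
Under strong convexity, the same rule and stepsizes give a linear rate.

\begin{theo}\label{lin}
In the setting of Theorem \ref{sub}, assume also B1 and B2. There is an absolute constant $\kappa'>0$ such that
\[
V(x_n,y_n)\lesssim\big(1+\kappa'\min\{\sigma\delta,\tau\gamma\}\big)^{-n}R^2\qquad\text{for all }n\ge0.
\]
\end{theo}
\noindent\textbf{Proof.}
Let $\mu=\min\{\sigma\delta,\tau\gamma\}$. Then $\mu\le a\le1/(4D)$, and $b_k\ge\frac\mu2(\|x_k\|^2+\|y_k\|^2)$ in the normalized variables. For $\kappa'\le1$, Lemma \ref{main} with $\varepsilon=\kappa'\mu$ gives
\[
\lambda^n(\|x_n\|^2+\|y_n\|^2)+\tfrac\mu2(\wn x^2+\wn y^2)\lesssim R^2+\kappa'\mu(\wn x^2+\wn y^2).
\]
The last term is absorbed when $\kappa'$ is small.
\qed

Let $\chi=DL/\delta+\|K\|/\sqrt{\delta\gamma}$. The stepsizes $\sigma=\kappa/(\delta\chi)$ and $\tau=\kappa/(\gamma\chi)$ are allowed in Algorithm \ref{alg}. With them, $V(x_n,y_n)\le\epsilon R^2$ after $O(\chi\log(2/\epsilon))$ iterations, for every $\epsilon\in(0,1)$.

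\subsection{The necessity of memory}\label{s4}
We now consider all rules. Fix $\sigma,\tau,L>0$, the delay bound $T$, and a bound $\nu>0$ on $\|K\|$. In this subsection $a=\sigma L$ and $s=\sigma\tau\nu^2$, and the coefficients of a rule may depend on all these data. The test problems are scalar:
\begin{align}
f_1(x)=\dots=f_D(x)=\frac{\ell x^2}{2D},\qquad h^*=0,\qquad0\le\ell\le L,\qquad0\le K\le\nu.\label{test}
\end{align}
Their gradients are refreshed cyclically, as in \cite[Algorithm 1]{ZPW}, so that $g_k=\frac\ell D\sum_{j=0}^{T}x_{k-j}$. Call a rule \emph{stable} if PD-PIAG has bounded iterates on every problem \eqref{test}, from every initial point. This is a minimal requirement for convergence under A1--A3. The conformal mapping step in the next proof is modeled on the solution of the gain margin problem \cite{KT}.

\begin{theo}\label{low}\leavevmode
\begin{enumerate}
\item[\rm(i)] If some rule is stable, then $aD<5$ and $s\le4$.
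\item[\rm(ii)] If some rule with memory $m\ge1$ is stable, then $asD^2<10^7(m+1)$.
\item[\rm(iii)] Conversely, let $m\ge2$, $aD\le\kappa$, $s\le\kappa$ and $asD^2\le\kappa^2(m-1)$. Then there is a rule with memory $m$ to which Theorems \ref{sub} and \ref{lin} apply whenever $\|K\|\le\nu$. In particular, this rule is stable.
\end{enumerate}
\end{theo}
\noindent\textbf{Proof.}
Take a stable rule and let $c(\zeta)=\sum_jc_j\zeta^j$. For a problem \eqref{test}, put $a'=\sigma\ell$, $t=\sqrt{\sigma\tau}K$ and $s'=t^2$. In the normalized variables, the series $X=\sum_{k\ge1}(x_k-x_0)\zeta^k$ and $Y=\sum_{k\ge1}(y_k-y_0)\zeta^k$ converge for $|\zeta|<1$ and satisfy
\[
\begin{pmatrix}1-\zeta+\frac{a'}D\sum_{j=1}^D\zeta^j&t\zeta c(\zeta)\\-t&1-\zeta\end{pmatrix}
\begin{pmatrix}X\\Y\end{pmatrix}
=\frac\zeta{1-\zeta}\begin{pmatrix}-a'x_0-ty_0\\tx_0\end{pmatrix}.
\]
Let $\zeta\ne0$. If $t>0$, the right sides span $\mathbb C^2$ as the initial point varies, so the matrix is invertible. If $t=0<a'$, the first row with $x_0\ne0$ gives the same conclusion. The case $t=a'=0$ is trivial. Thus
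\begin{align}
(1-\zeta)^2+\frac{a'}D\zeta(1-\zeta^D)+s'\zeta c(\zeta)\ne0\qquad(|\zeta|<1,\ 0\le a'\le a,\ 0\le s'\le s).\label{char}
\end{align}

(i) With $s'=0$, \eqref{char} says that $-D(1-\zeta)^2/(\zeta(1-\zeta^D))$ takes no value in $(0,a]$ on the punctured disc. At $\zeta=e^{i\psi/D}$ this function equals
\[
2D\sin^2\!\Big(\frac\psi{2D}\Big)\Big(1+i\cot\frac\psi2\Big).
\]
Its imaginary part changes sign at $\psi=\pi$, where its value lies in $(0,\pi^2/(2D)]$. By continuity, it takes a value in $(0,5/D)$ on a short arc of radius slightly below $1$. Hence $aD<5$.

With $a'=0$, \eqref{char} says that $\Phi(\zeta)=1+s\zeta c(\zeta)/(1-\zeta)^2$ omits $(-\infty,0]$ on the disc. So $\omega=(\sqrt\Phi-1)/(\sqrt\Phi+1)$ maps the disc into itself and vanishes at $0$. The Schwarz lemma gives $|\omega(\zeta)|\le|\zeta|$. Since $\Phi-1=4\omega/(1-\omega)^2$, we obtain
\begin{align}
s|c(\zeta)|\le\frac{4|1-\zeta|^2}{(1-|\zeta|)^2}\qquad(|\zeta|<1).\label{koebe}
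\end{align}
Letting $\zeta\uparrow1$ along the real axis gives $s\le4$.

(ii) We first show that a short memory keeps $c$ close to $1$ near $\zeta=1$. Let $\varrho=m/(m+1)$. On the circle $|\zeta|=\varrho$ we have $|1-\zeta|=|1-\varrho^2/\zeta|$. Since $\deg c\le m$, the function $c(\zeta)(\varrho/\zeta)^m(1-\varrho^2/\zeta)^{-2}$ is holomorphic on $|\zeta|\ge\varrho$, including infinity. By \eqref{koebe} and the maximum principle,
\[
s|c(\zeta)|\le4(m+1)^2(|\zeta|/\varrho)^m|1-\varrho^2/\zeta|^2\qquad(|\zeta|\ge\varrho).
\]
If $|\zeta-1|\le1/(m+1)$, then $|\zeta|\ge\varrho\ge1/2$, $(|\zeta|/\varrho)^m\le e^2$ and $|1-\varrho^2/\zeta|\le6/(m+1)$. So $s|c-1|\le144e^2+4<1100$ on this small disc. As $c(1)=1$, the Schwarz lemma gives
\begin{align}
s|c(\zeta)-1|\le1100(m+1)|\zeta-1|\qquad\Big(|\zeta-1|\le\frac1{m+1}\Big).\label{flat}
\end{align}

Suppose that $asD^2\ge10^7(m+1)$. By (i), $D\ge5\cdot10^5(m+1)$ and $sD^2\ge64$. Consider the arc $\zeta=e^{i\psi/D}$ with $3\pi/2\le\psi\le5\pi/2$. On it $|\zeta-1|\le8/D$, so \eqref{flat} gives $|c(\zeta)-1|\le aD/1000\le1/200$. Define
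\[
\Psi(\zeta)=-\frac{D^2(1-\zeta)^2/\zeta+aD(1-\zeta^D)}{c(\zeta)}.
\]
On the arc,
\[
c(\zeta)\Psi(\zeta)=4D^2\sin^2\!\Big(\frac\psi{2D}\Big)-aD(1-\cos\psi)+i\,aD\sin\psi.
\]
This number has real part in $[17,62]$ and modulus at most $63$. It therefore differs from $\Psi(\zeta)$ by at most $aD/10<1/2$. So $0<\operatorname{Re}\Psi<64$ along the arc, while $\operatorname{Im}\Psi$ is negative at one end and positive at the other. These strict inequalities persist on the corresponding arc of radius slightly below $1$. Hence $\Psi(\zeta_0)\in(0,64)$ for some $|\zeta_0|<1$. This contradicts \eqref{char} with $a'=a$ and $s'=\Psi(\zeta_0)/D^2$.

(iii) Take the triangular weights with $q=\min\{m-1,D\}$, and let $\theta=\max\{1,aD^2/(\kappa q)\}$. Then $\theta q=\max\{q,aD^2/\kappa\}\le D$ and $aD^2\le\kappa\theta q$. If $q=D$, then $\theta=1$ and $\theta s\le\kappa$. If $q=m-1$, then $\theta s=\max\{s,asD^2/(\kappa q)\}\le\kappa$. So \eqref{cond} holds.
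\qed

The stepsizes determine the worst-case gap through the quantity $\mathcal R=R_x^2/\sigma+R_y^2/\tau$. Theorem \ref{sub} and Lemma \ref{start} give the upper bound $O(\mathcal R/M)$. For a matching example, let $M\ge\max\{D,1/(\sigma L)\}$ and take $K=0$ in dimension one. Let $f$ be the $L$-smooth Huber function with slope $R_x/(2\sigma M)$, split into equal parts, and let $h^*(y)=R_y|y|/(2\tau M)$. The initial point $(R_x,R_y)$ already has $R^2\lesssim\mathcal R$. For every rule and all delays, $x_k\ge R_x/2$ and $y_k\ge R_y/2$ for $k\le M$. So the gap of the averages is at least $\mathcal R/(8M)$ whenever $B_1\times B_2$ contains the origin. Formula \eqref{law} thus follows from the next statement.

\begin{coro}
Let $m\ge2$, $\alpha=LR_x^2$ and $\beta=\nu R_xR_y$. The infimum of $\mathcal R$ over all stepsizes that admit a stable rule with memory $m$ is, up to absolute factors,
\[
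D\alpha+\beta+(D^2\alpha\beta^2/m)^{1/3}.
\]
This order is attained by a rule \eqref{rule}, and the lower bound also holds for $m=1$. Over all rules the infimum has order $D\alpha+\beta$, which Algorithm \ref{alg} attains.
\end{coro}
\noindent\textbf{Proof.}
We always have $a\ge\alpha/\mathcal R$ and $s\ge\beta^2/\mathcal R^2$, so Theorem \ref{low}(i),(ii) gives the lower bounds. Conversely, take $R_x^2/\sigma=R_y^2/\tau=\mathcal R/2$, so that $a=2\alpha/\mathcal R$ and $s=4\beta^2/\mathcal R^2$. If $\mathcal R$ is a large absolute multiple of the stated order, the conditions of Theorem \ref{low}(iii), respectively of Algorithm \ref{alg}, hold.
\qed

For example, when $\beta=D\alpha$, every stable two-point rule loses a factor of order at least $D^{1/3}$ against Algorithm \ref{alg}. Memory of order $D$ is necessary and sufficient to remove this loss.

\section{Conclusion}
We have determined, up to absolute constants, what the free point $\bar y$ of PD-PIAG can achieve. Extrapolating against a moving average over the delay window lets the method use the primal stepsize of PIAG together with the stepsize product of the undelayed primal-dual method. This holds for nonsmooth $h^*$ and arbitrary bounded delays, and no linear rule does better. With memory $m\ge2$, the only further restriction is $\sigma^2\tau L\|K\|^2(T+1)^2\lesssim m$. We have not optimized the absolute constants. The lower bounds concern constant stepsizes and time-invariant linear rules, and it remains open whether a time-varying rule with short memory can match the moving average.

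\end{document}
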